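# A Short Derivation of the Average Age of Information in Geo/Geo/1 Queues With and Without Packet Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted queue of status updates with Bernoulli arrivals of rate $\lambda\in(0,1)$ and geometric service of rate $\mu\in(0,1]$. Kosta, Pappas, Ephremides, and Angelakis gave closed forms for its average age of information (AoI), with and without replacement of the waiting packet. We treat both cases with one short argument. A known identity reduces the age to the mean number of old packets that the next arrival must wait for, and the balance equations of the queue give this mean in a few lines. Without replacement, and for $\lambda<\mu$, we recover their formula. With replacement, we show that their printed expression is incorrect, and we prove the correct one under both ways of ordering a simultaneous arrival and delivery. All time averages are shown to converge almost surely.

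## I. Introduction

A remote monitor is useful only while the data it holds are recent. The *age of information* measures this by the time since the newest delivered update was generated. It depends on both the spacing and the delay of updates. These two quantities are correlated, and most of the work in computing the age goes into handling that correlation.

In [2], the average age of first-come-first-served (FCFS) queues was obtained from the area under the age curve. Replacement of the waiting packet was analyzed in continuous time in [3]. In [1], both analyses were carried over to slotted time. The FCFS derivation there finds the law of the system time and then its correlation with the interarrival time. The replacement derivation computes conditional laws of the service, waiting, and inter-reception times.

Other derivations use transforms or larger state spaces. In [4], the Ber/G/1 queue is solved through the generating function of the system time and its derivative. In [5] and [6], the age distribution is expressed through the laws of the delay and the peak age. Stochastic hybrid systems [7] give linear equations for age moments indexed by both queue state and packet. Markov chains that track the ages of packets are solved in [8] for the infinite buffer, and in [9] and [10] for slotted replacement queues.

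The age can also be read forward in time, as the wait until a packet generated after a given instant is delivered. The underlying equivalence of events appears in [11, Lemma 2] for periodic arrivals, and a worst-case analogue appears in [12]. The closest works to ours are [13] and [14]. In [13, Sec. III-B], packets are marked old or fresh, and the mean age of an unreliable M/M/c queue is found from matrix first-passage equations. In [14, Sec. V-A], the forward wait in a blocking queue is bounded below by the time to the next arrival, plus leftover work, plus one service. The ideas in Lemma 1 below are those of these two papers.

### A. Contribution

We give a short proof for the two average-age results of [1, Sec. III]. As in that analysis, we treat one queue in isolation, with $0<\lambda<1$ and $0<\mu\le1$.

The simplifying step is that the forward problem does not have to be solved for a general queue length. We write a one-slot recursion for the number of old packets that delay the next arrival, and average it against the balance equations. For the FCFS queue with $\lambda<\mu$, the unknown appears on both sides, which gives

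$$\Delta=\frac1\lambda+\frac{1+\mathbb E[\text{number of waiting packets}]}{\mu}.$$

This is the formula of [1] (Theorem 1). For the replacement queue, the same recursion has only two terms (Theorem 2). The proof needs no delay distribution, correlation term, transform, or matrix equation. The only stationary distribution it computes is that of the queue length.

The replacement expression printed in the version of [1] that we consulted is false, as Section IV shows. Theorem 2 corrects it over the same range of parameters. Since [9] and [10] already characterize the age in slotted replacement queues, we claim the derivation and the correction, and not priority for the value of the mean.

## II. System Model

Slot $t$ is the interval $(t-1,t]$. Let all the variables $A_t$ and $B_t$ be independent and Bernoulli, with means $\lambda\in(0,1)$ and $\mu\in(0,1]$, respectively. If $B_t=1$ (a *success*), the packet that occupied the server during slot $t$, if any, is delivered at time $t$. If $A_t=1$, a packet with timestamp $t$ arrives at time $t$ and can be served from slot $t+1$ on. The server is never idle while a packet is available, and service is never interrupted. Service times are therefore geometric with mean $1/\mu$.

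There are two queue disciplines.

- *FCFS (Geo/Geo/1).* The buffer is infinite and packets are served in order of arrival. Here we assume $\lambda<\mu$.
- *Replacement.* At most one packet waits, and a new arrival discards it. No relation between $\lambda$ and $\mu$ is assumed.

The second discipline needs a rule for an arrival and a delivery that coincide while a packet is waiting.

- *Rule R1.* The arrival discards the waiting packet and enters service.
- *Rule R2.* The waiting packet enters service and the arrival takes its place.

The transmission probabilities in [1] follow R1, while its Markov chain follows R2. We therefore treat both rules.

We write

$$r=\lambda(1-\mu),\qquad s=\mu(1-\lambda),\qquad a=\lambda+\mu-\lambda\mu$$

for the probabilities that a slot contains an arrival only, a success only, and at least one of the two. They satisfy

$$a=r+\mu=s+\lambda,\qquad s+\lambda\mu=\mu,\qquad s-r=\mu-\lambda. \tag{1}$$

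The replacement system drops from two packets to one with probability $\nu$, where

$$\nu=\mu\ \text{ under R1},\qquad \nu=s\ \text{ under R2}.$$

Let $u(t)$ be the largest timestamp delivered by time $t$. The age in slot $t$ is $\Delta_t=t-u(t-1)$. After the delivery of a packet with system time $T$, the age takes the values $T+1,T+2,\dots$, which is the staircase summed in [1]. The system starts empty at time $0$ with any finite age, and the average AoI is

$$\Delta=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\Delta_t. \tag{2}$$

## III. Age of Information Analysis

We first express the age through a single packet count, and then evaluate that count for each discipline.

Let $Q_t$ be the number of packets in the system after the events at time $t$. It is a birth–death chain. Its stationary law $\pi$ is given in Lemmas 2 and 3, whose proofs use only the transition probabilities. Consider the stationary system, defined for all $t\in\mathbb Z$. Call a packet *old* if its timestamp is at most $0$, and *fresh* otherwise. Let $G$ be the time of the first fresh arrival, and let $M$ be the number of old packets that remain after the events at time $G$.

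**Lemma 1.** *For the FCFS queue with $\lambda<\mu$, and for the replacement queue under either rule, the limit (2) exists almost surely and*

$$\Delta=\frac1\lambda+\frac{1+\mathbb E[M]}{\mu}. \tag{3}$$

*Proof.* We use two standard facts [15, Ch. 6]. A stationary irreducible Markov chain on a countable set is ergodic. The time averages of a nonnegative function of an ergodic stationary sequence converge almost surely to its mean.

The chain $(A_t,B_t,Q_t)$ can reach $(0,1,0)$ from every state, so it is irreducible on the support of its stationary law. The queue empties infinitely often in the past, so $\Delta_t$ is a fixed function of the trajectory up to time $t$. Hence, in the stationary system, (2) converges almost surely to $\mathbb E[\Delta_0]$. Conditioning on $Q_0=0$, which has positive probability, gives the same limit for an empty start. The initial age affects only the slots up to the first delivery.

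Let $\tau$ be the first time at which a fresh packet is delivered. For $n\ge1$, both $\Delta_n\ge n$ and $\tau\ge n$ say that $u(n-1)\le0$. By stationarity,

$$\mathbb E[\Delta_0]=\sum_{n\ge1}\mathbb P(\Delta_n\ge n)=\sum_{n\ge1}\mathbb P(\tau\ge n)=\mathbb E[\tau].$$

From time $G$ until time $\tau$ the system holds a fresh packet, so the server is busy. The $M$ old packets are ahead of every fresh one. None of them is discarded, because under replacement an old packet that remains after time $G$ is in service. Thus $\tau$ is the time of the $(M+1)$th success after $G$. The successes after $G$ are independent of $M$ and have mean spacing $1/\mu$. Since $\mathbb E[G]=1/\lambda$, (3) follows. ∎

Let $m_q$ be the mean of $M$ when the system starts with $q$ packets. Then

$$m_0=0,\qquad m_q\le q,\qquad \mathbb E[M]=\sum_q\pi_qm_q.$$

For $q\ge1$ we condition on slot 1. If it has no arrival, the problem restarts with $q$ or $q-1$ old packets. If it has an arrival, $M$ is determined at once. Table I lists the cases.

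**Table I.** Mean of $M$ given the events in slot 1.

| Slot 1 | Probability | FCFS, $q\ge1$ | Replacement, $q=1$ | Replacement, $q=2$ |
|---|---|---|---|---|
| Nothing | $1-a$ | $m_q$ | $m_1$ | $m_2$ |
| Success only | $s$ | $m_{q-1}$ | $0$ | $m_1$ |
| Arrival only | $r$ | $q$ | $1$ | $1$ |
| Both | $\lambda\mu$ | $q-1$ | $0$ | $0$ (R1), $1$ (R2) |

### A. Geo/Geo/1 Queue

**Lemma 2.** *Let $\lambda<\mu$ and $\rho=r/s$. The FCFS queue has the stationary law*

$$\pi_0=1-\frac\lambda\mu,\qquad \pi_q=\frac\lambda\mu(1-\rho)\rho^{q-1}\quad(q\ge1).$$

*In particular, $r\pi_q=s\pi_{q+1}$ for $q\ge1$.*

*Proof.* See the Appendix. ∎

The mean number of waiting packets is therefore

$$L=\sum_{q\ge1}(q-1)\pi_q=\frac\lambda\mu\cdot\frac{\rho}{1-\rho}=\frac{\lambda r}{\mu(\mu-\lambda)}. \tag{4}$$

Table I gives

$$a\,m_q=s\,m_{q-1}+r\,q+\lambda\mu\,(q-1),\qquad q\ge1.$$

Multiply by $\pi_q$ and sum over $q\ge1$. All sums are finite because $m_q\le q$. Using $m_0=0$ and $r\pi_q=s\pi_{q+1}$, the first two terms on the right become

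$$\sum_{q\ge1}s\pi_{q+1}m_q=r\,\mathbb E[M],\qquad \sum_{q\ge1}r\pi_q\,q=\sum_{q\ge1}s\pi_{q+1}\,q=sL.$$

Hence $(a-r)\,\mathbb E[M]=(s+\lambda\mu)L$. Both coefficients equal $\mu$ by (1), so

$$\mathbb E[M]=L. \tag{5}$$

Substituting (4) and (5) into (3) proves the following.

**Theorem 1.** *For $0<\lambda<\mu\le1$, the average AoI of the FCFS queue is almost surely*

$$\Delta_{\text{Geo/Geo/1}}=\frac1\lambda+\frac1\mu+\frac{\lambda^2(1-\mu)}{\mu^2(\mu-\lambda)}=\frac1\lambda+\frac{1-\lambda}{\mu-\lambda}-\frac{\lambda}{\mu^2}+\frac\lambda\mu. \tag{6}$$

The second form is the one in [1]. It equals the first because

$$\frac{1-\lambda}{\mu-\lambda}=\frac1\mu+\frac{r}{\mu(\mu-\lambda)},\qquad \frac\lambda\mu-\frac\lambda{\mu^2}=-\frac r{\mu^2}.$$

The first form also gives the optimal arrival rate. Since $\lambda^2/(\mu-\lambda)=\mu^2/(\mu-\lambda)-\mu-\lambda$, the age is strictly convex in $\lambda$. For $\mu<1$ it diverges at both ends of $(0,\mu)$. Its unique minimizer then solves $(1-\mu)\lambda^3(2\mu-\lambda)=\mu^2(\mu-\lambda)^2$, which is the quartic of [1].

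### B. Queue with Replacement

**Lemma 3.** *Under either rule, the replacement queue has the stationary law*

$$(\pi_0,\pi_1,\pi_2)=\frac{(s\nu,\ \lambda\nu,\ \lambda r)}{a\nu+\lambda r}.$$

*In particular, $r\pi_1=\nu\pi_2$.*

*Proof.* See the Appendix. ∎

For $q=2$, the last row of Table I contributes $0$ under R1 and $\lambda\mu$ under R2. In both cases this equals $\mu-\nu$. Thus

$$a\,m_1=r,\qquad a\,m_2=s\,m_1+r+\mu-\nu.$$

Using $r\pi_1=\nu\pi_2$ and $r+\mu=a$, we obtain

$$\mathbb E[M]=\pi_1m_1+\pi_2m_2=\frac{\pi_2}{a}\Big(\nu+\frac{rs}{a}+r+\mu-\nu\Big)=\pi_2\Big(1+\frac{rs}{a^2}\Big). \tag{7}$$

Substituting (7) into (3) proves the following.

**Theorem 2.** *For $0<\lambda<1$ and $0<\mu\le1$, the average AoI of the replacement queue is almost surely*

$$\Delta_{\text{replacement}}=\frac1\lambda+\frac1\mu+\frac{\lambda r}{\mu\,(a\nu+\lambda r)}\Big(1+\frac{rs}{a^2}\Big), \tag{8}$$

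*where $\nu=\mu$ under R1 and $\nu=\mu(1-\lambda)$ under R2.*

## IV. Numerical Comparison

This section compares (8) with the expression in [1]. It is not needed for the proofs above. In our notation, that expression is

$$\begin{aligned}\tilde\Delta=\frac{\lambda\mu a}{C}\bigg(&\frac{C}{2\lambda\mu a}+\frac{\lambda\big(\lambda(3\mu-2)-2\mu+1\big)}{D}+\frac{F}{2\lambda^2\mu^2a}\\&+\frac{1-\lambda}{\lambda\mu}+\frac{2\lambda+1}{a}-\frac{\lambda+1}{a^2}+\frac1{\mu^2}\bigg),\end{aligned}$$

where $C=a\mu+\lambda r$, $D=as+\lambda r$, and

$$F=\lambda^2(\lambda+\mu)(2-\mu)(1-\mu)+\lambda\mu^2(2-3\mu)+2\mu^3.$$

The constants $C$ and $D$ are the normalizing constants of Lemma 3 under R1 and R2, respectively, so $\tilde\Delta$ mixes the two rules.

At $\lambda=\mu=1/2$ we have $a=3/4$, $C=F=1/2$, and $D=5/16$. Then

$$\tilde\Delta=\frac38\Big(\frac43-\frac25+\frac{16}3+2+\frac83-\frac83+4\Big)=\frac{23}5.$$

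For $\lambda=\mu=\varepsilon\to0$, the prefactor is asymptotic to $2\varepsilon/3$ and the bracket to $(2+1-\frac14+1)/\varepsilon^2$. Table II collects the results.

**Table II.** Average AoI of the replacement queue.

| | Theorem 2, R1 | Theorem 2, R2 | Expression in [1] |
|---|---|---|---|
| Value at $\lambda=\mu=1/2$ | $41/9$ | $44/9$ | $23/5$ |
| Limit of $\varepsilon\Delta$ for $\lambda=\mu=\varepsilon\to0$ | $29/12$ | $29/12$ | $5/2$ |

The first row shows that $\tilde\Delta$ is incorrect under both rules. The second row shows that reading the age at another point of the slot cannot repair it, because this changes $\Delta$ by a bounded amount. The value $29/12$ agrees with the M/M/1/2\* formula of [3] at unit rates.

The discrepancy can be traced to the mean waiting time of a delivered packet. Under R1, such a packet waits $w\ge1$ slots exactly when the preceding service lasts more than $w$ slots and the last arrival during it occurs $w$ slots before its end. This has probability $(1-\mu)^w\lambda(1-\lambda)^w=\lambda(1-a)^w$, so the mean wait is $\lambda(1-a)/a^2$. At $\lambda=\mu=1/2$ this is $2/9$, whereas the formula used in [1] gives $4/15$. The difference, $2/45$, is exactly $23/5-41/9$.

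## V. Summary

We have computed the average AoI of a slotted queue with Bernoulli arrivals and geometric service from the mean number of old packets that delay the next arrival. For the stable FCFS queue, this mean equals the mean number of waiting packets, which yields the formula of [1]. For the replacement queue, it equals the probability that a packet is waiting times $1+rs/a^2$, under either rule for simultaneous events. This corrects the replacement expression of [1].

## Appendix: Proof of Lemmas 2 and 3

A probability vector is stationary for a birth–death chain if the flows between each pair of neighboring states balance. In both queues, the chain moves from $0$ to $1$ with probability $\lambda$ and from $1$ to $0$ with probability $s$.

In the FCFS queue, it moves up with probability $r$ and down with probability $s$ from every $q\ge1$. The balance equations are

$$\lambda\pi_0=s\pi_1,\qquad r\pi_q=s\pi_{q+1}\quad(q\ge1).$$

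The vector in Lemma 2 satisfies them because $s(1-\rho)=\mu-\lambda$ and $s\rho=r$. It sums to one because $0\le\rho<1$.

In the replacement queue, the chain moves from $1$ to $2$ with probability $r$ and from $2$ to $1$ with probability $\nu$. The balance equations are

$$\lambda\pi_0=s\pi_1,\qquad r\pi_1=\nu\pi_2.$$

The vector $(s\nu,\lambda\nu,\lambda r)$ satisfies them, and its entries sum to $a\nu+\lambda r$ by (1). ∎

## References

[1] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "Age of information performance of multiaccess strategies with packet management," arXiv:1812.09201, 2018.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[3] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

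[4] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463, 2019.

[5] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," arXiv:1804.06139, 2018.

[6] A. Kosta, N. Pappas, A. Ephremides, and V. Angelakis, "The age of information in a discrete time queue: Stationary distribution and non-linear age mean analysis," arXiv:2002.08798, 2020.

[7] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, pp. 1807–1827, 2019.

[8] J. Zhang and Y. Xu, "On discrete age of information of infinite size status updating system," arXiv:2204.11532, 2022.

[9] J. Zhang, "Discrete packet management: Analysis of age of information of discrete time status updating systems," arXiv:2204.13333, 2022.

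[10] N. Akar and O. Doğan, "Discrete-time queueing model of age of information with multiple information sources," arXiv:2007.11650, 2020.

[11] J. P. Champati, H. Al-Zubaidy, and J. Gross, "Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals," arXiv:1910.09949, 2019.

[12] M. Günzel, H. Teper, K.-H. Chen, G. von der Brüggen, and J.-J. Chen, "On the equivalence of maximum reaction time and maximum data age for cause-effect chains," in *Proc. ECRTS*, LIPIcs vol. 262, 2023, pp. 10:1–10:22.

[13] A. Dadlani, M. Senthil Kumar, O. Ardakanian, and I. Nikolaidis, "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341, 2026.

[14] D. Cao, "A recursive characterization of age of information in G/G/1/C queues," arXiv:2612.28057, 2026.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
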